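# APPROXIMATION LIMITS FOR SELECTING TOOLS TO PRODUCE COMPLETE SHEET-METAL PARTS

Claude

*Autonomous unpublished manuscript*

A punch press can make a part only if the tools in its rack can punch every hole of the part within tolerance. Daskin, Jones and Lowe solved the tool selection problem when holes are counted one at a time, and proposed extending it to parts. We show how far such an extension can go in polynomial time. Suppose that there are $n$ tools, that a part has at most $t$ holes, and that at most $w$ tools can punch any one hole. There are three main results. First, the original dynamic program minimizes the value of out-sourced parts to within a factor $t$. Under the Unique Games Conjecture, no smaller factor is attainable for any fixed $t\ge2$, even when $w=2$. Second, the concave envelope of the tradeoff curve between rack size and value produced can be approximated within $\lceil\log_2w\rceil+2$. For large fixed $w$, approximating either the envelope or the curve within a certain constant multiple of $\log w$ is NP-hard, even when $t=2$. Third, for $t=2$ and unrestricted $w$, the Exponential Time Hypothesis excludes approximating the envelope within $o(\log n/(\log\log n)^2)$.

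---

The specification of a round hole is an interval of acceptable diameters, so one punch can serve many different specifications. Daskin, Jones and Lowe (1990) used this fact to choose tools for a laser punch press with a limited rack. Their dynamic program gives the exact tradeoff between the number of tools and the weighted number of holes punched.

A firm, however, sells parts, and a part with one unpunchable hole must be made elsewhere. The 1990 paper closes by proposing that its models be extended accordingly. Hsu et al. (1995) formulated a parts model, applied Lagrangian relaxation, and reported duality gaps below 2% on industrial data. We ask what can be guaranteed in the worst case.

Two special cases are tractable. If each part has one hole, the 1990 algorithm applies. If each hole admits one tool, the selection problem of Rhys (1970) and Balinski (1970) gives the concave envelope of the tradeoff curve exactly. We show that combining tolerances with parts destroys this tractability, and we measure the loss. For out-sourcing, it is the number of holes per part. For production, it is logarithmic in the number of tools per tolerance interval.

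The closest lower bounds concern parts with two holes, each admitting one tool. Minimizing out-sourcing then means choosing a given number of vertices of a graph so as to touch the fewest edges. Gandhi and Kortsarz (2015) showed that the best factor for that problem is 2 under the Small Set Expansion Hypothesis. Maximizing production is the densest $k$-subgraph problem. It has no constant-factor approximation under the same hypothesis (Raghavendra and Steurer 2010), and it is almost polynomially hard under the Exponential Time Hypothesis (Manurangsi 2017). We know of no comparable result that assumes only P $\ne$ NP. With tolerances, we obtain hardness for every constant factor from P $\ne$ NP. All our lower bounds also hold for the envelope, which is easy to compute in those graph problems.

A related literature on market selection charges for resources instead of limiting them. Geunes et al. (2011) approximate cost plus lost revenue, and van den Heuvel et al. (2012) prove hardness for net profit. Neither objective includes a rack constraint.

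The paper is organized as follows. Section 1 states the model. Section 2 gives two upper bounds, both short consequences of known methods. The lower bounds, which are our contribution, follow. Section 3 treats out-sourcing, Section 4 treats production with bounded tolerances, and Section 5 removes the bound on tolerances.

## 1. THE PARTS MODEL

As in Sections 3 and 4 of Daskin, Jones and Lowe, no tool interval contains another. Number the tools $1,\dots,n$ from left to right. By their Lemma 3, the tools that cover a hole are consecutive. We identify a hole with this run of tools and assume that the run is nonempty. Every family of runs can occur: give tool $j$ the interval $[j,j+\frac12]$, and give the run $j,\dots,j'$ the hole interval $[j,j'+\frac12]$.

A *part* $p$ is a nonempty set of holes with a positive rational value $r_p$. Every part has at most $t$ holes, and every hole is covered by at most $w$ tools. A *rack* is a set $X$ of tools. It *makes* a part if each hole of the part is covered by some tool of $X$.

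Let $v(X)$ be the total value of the parts that $X$ makes, and let $\ell(X)$ be the total value of the others. The two tradeoff curves are

$$V(u)=\max_{|X|\le u}v(X),\qquad L(u)=\min_{|X|\le u}\ell(X).$$

Their *envelopes* allow a random rack and limit its mean size:

$$\bar V(u)=\max_{E|X|\le u}E\,v(X),\qquad \bar L(u)=\min_{E|X|\le u}E\,\ell(X).$$

Thus $\bar V$ is the least concave majorant of $V$. It is also the Lagrangian bound obtained by pricing the rack constraint. In particular, $\bar V(1)=\max_{X\ne\emptyset}v(X)/|X|$ is the best attainable value per tool.

If a bound on $v(X)$ or $\ell(X)$ holds for all racks and is affine in $|X|$, we may take expectations in it. This is how our lower bounds will reach the envelopes.

An algorithm *approximates* a quantity $F$ within a factor $\alpha$ if it returns a number $y$ with $y\le F\le\alpha y$. Logarithms are to base 2.

## 2. TWO UPPER BOUNDS

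The first method charges the full value of a part to each of its holes. Give hole $i$ the penalty $d_i=\sum_{p\ni i}r_p$, and let $d(X)$ be the total penalty of the holes that $X$ leaves uncovered. The dynamic program of Daskin, Jones and Lowe minimizes $d(X)$ subject to $|X|\le u$, for all $u$, in polynomial time.

**Theorem 1.** *The resulting rack satisfies $\ell(X)\le tL(u)$. Both $L(u)$ and $\bar L(u)$ can be approximated within $t$ in polynomial time.*

**Proof.** A part that is not made has between 1 and $t$ uncovered holes. Hence $\ell(X)\le d(X)\le t\,\ell(X)$ for every rack. Minimize over racks, or over random racks. In the second case, the minimum of $E\,d(X)$ is read from the lower convex envelope of the values computed by the dynamic program. ∎

The second method assigns each hole a standard tool in advance. The rule is the one used for online hitting of intervals by Even and Smorodinsky (2014). Put $h=\lceil\log w\rceil$ and $\kappa=h+2$. The *rank* of tool $j$ is the largest $k\le h$ such that $2^k$ divides $j$. The *standard tool* $\sigma(i)$ of hole $i$ is a tool of highest rank that covers it.

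**Lemma 1.** *The holes covered by any one tool have at most $\kappa$ different standard tools.*

**Proof.** Fix a tool $j$. Suppose that two holes covered by $j$ have different standard tools of the same rank $k<h$. The union of their runs is a run whose ranks are all at most $k$. But a tool of higher rank lies between any two tools of rank $k$, a contradiction. Standard tools of rank $h$ are multiples of $2^h$ at distance less than $2^h$ from $j$, so there are at most two of them. ∎

Standardizing leaves a selection problem of the Rhys–Balinski type. Let $Q(u)$ be the optimal value of the linear program

$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_p r_py_p\\
\text{subject to}\quad&y_p\le x_{\sigma(i)}\quad\text{for all } p \text{ and } i\in p,\\
&\textstyle\sum_jx_j\le u,\qquad 0\le x,y\le1.
\end{aligned}$$

**Theorem 2.** *For every $t$, we have $Q(u)\le\bar V(u)\le Q(\kappa u)\le\kappa Q(u)$.*

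**Proof.** Given a feasible $(x,y)$, draw $\theta$ uniformly from $(0,1]$ and take the rack $\{j:x_j\ge\theta\}$. Its mean size is at most $u$, and it makes part $p$ whenever $\theta\le y_p$. This proves the first inequality.

Given a random rack $X$, let $X^*$ consist of the standard tools of the holes that $X$ covers. Lemma 1 gives $|X^*|\le\kappa|X|$. Setting $x_j=\Pr[j\in X^*]$ and $y_p=\Pr[X\text{ makes }p]$ proves the second inequality. Dividing a feasible solution by $\kappa$ proves the third. ∎

**Observation 1.** If $w=1$, then $X^*\subseteq X$, so $Q=\bar V$. Both envelopes can therefore be computed exactly when either $w=1$ or $t=1$.

## 3. THE FACTOR $t$ CANNOT BE IMPROVED

Our reductions start from labeling games. A *game* has disjoint vertex sets $A$ and $B$, a label set $\Sigma=\{1,\dots,R\}$, and an explicitly listed probability distribution on triples $(a,b,\pi)$, where $a\in A$, $b\in B$ and $\pi:\Sigma\to\Sigma$. A labeling $\lambda:A\cup B\to\Sigma$ *satisfies* a triple if $\pi(\lambda(b))=\lambda(a)$. The *value* of the game is the largest probability of satisfaction. The game is *unique* if every $\pi$ is a permutation.

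We use three statements. In each, the distribution may be taken to be uniform on a list of triples, with repetitions allowed.

**G1** (the PCP theorem, Arora et al. 1998). There are a constant $\delta>0$ and a polynomial-time map from 3-CNF formulas to games with $R=7$ such that satisfiable formulas give value 1 and all others give value at most $1-\delta$.

**G2** (a consequence of the 2-to-2 Games Theorem; Dinur et al. 2018, Khot, Minzer and Safra 2023). For every small $\gamma>0$, there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\gamma$.

**G3** (the Unique Games Conjecture, Khot 2002). Statement G2 holds with $1-\gamma$ in place of $1/3$.

A proof of G3 has been announced in a preprint (OpenAI 2026). We treat it as an assumption and use it only in this section.

We may assume that $|A|=|B|$ and that $a$ and $b$ are each uniformly distributed. To arrange this, replace each vertex by one copy for every listed triple containing it, and let a triple choose random copies of its endpoints. The value is unchanged: a labeling can be copied, and conversely each original vertex can take the label of a random copy.

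Now take a unique game with $R\ge2$. For every $b\in B$, create a separate block of consecutive tools, numbered $1,\dots,2R-2$ within the block. The block has two kinds of holes:

- the *spacing holes* $\{2j-1,2j\}$, for $1\le j<R$;
- the *label holes* $H_{b,1}=\{1\}$, $H_{b,R}=\{2R-2\}$, and $H_{b,i}=\{2i-2,2i-1\}$ for $1<i<R$.

**Lemma 2.** *Any $R-1$ tools of a block leave some label hole uncovered. For every $i$, some $R-1$ tools cover all holes of the block except $H_{b,i}$.*

**Proof.** The $R$ label holes are disjoint, which proves the first claim. For the second, take tool $2j-1$ for $1\le j<i$ and tool $2j$ for $i\le j<R$. ∎

Set $u=|B|(R-1)$. Make each spacing hole a part by itself, with value $2t$.

To define the remaining parts, draw $a$, and then draw $t$ triples $(a,b_k,\pi_k)$ independently, conditional on $a$. For each outcome and each $i\in\Sigma$, create the part

$$\{H_{b_k,\pi_k^{-1}(i)}:1\le k\le t\},$$

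whose value is the probability of the outcome. For fixed $t$ and $R$, the construction takes polynomial time.

**Theorem 3.** *Assume the Unique Games Conjecture. For every fixed $t\ge2$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate $L(u)$ or $\bar L(u)$ within $t-\varepsilon$, even when $w=2$.*

**Proof.** Given a labeling $\lambda$ of $B$, let $D_\lambda$ be the number of distinct labels among $\pi_1(\lambda(b_1)),\dots,\pi_t(\lambda(b_t))$. The parts that contain at least one of the holes $H_{b,\lambda(b)}$ have total value $E\,D_\lambda$.

Suppose that some labeling has satisfaction probability at least $1-\gamma$. By Lemma 2, there are $u$ tools that cover everything except the holes $H_{b,\lambda(b)}$. All satisfied triples contribute the same label $\lambda(a)$ to $D_\lambda$. Hence

$$\bar L(u)\le L(u)\le1+t\gamma.$$

Suppose instead that the game has value at most $\gamma$. For any labeling of $B$, put $P_a(i)=\Pr[\pi(\lambda(b))=i\mid a]$. Two given triples among the $t$ contribute the same label with probability

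$$E_a\sum_iP_a(i)^2\le E_a\max_iP_a(i)\le\gamma.$$

The last inequality holds because we could label each $a$ with a maximizing $i$. Since $D_\lambda$ is at least $t$ minus the number of agreeing pairs, $E\,D_\lambda\ge t-\gamma t^2$.

We claim that every rack satisfies

$$\ell(X)\ge t-\gamma t^2+t(u-|X|).\tag{1}$$

If $|X|>u$, the right side is negative. If $|X|<u$, at least $u-|X|$ of the $u$ disjoint spacing holes are uncovered. Then $\ell(X)\ge2t(u-|X|)$, which implies (1).

If $|X|=u$ and a spacing hole is uncovered, then $\ell(X)\ge2t$. In the remaining case, every block holds exactly $R-1$ tools. Lemma 2 supplies an uncovered hole $H_{b,\lambda(b)}$ in each block, so $\ell(X)\ge E\,D_\lambda$. This proves (1).

Taking expectations in (1) gives $L(u)\ge\bar L(u)\ge t-\gamma t^2$. For small $\gamma$, the ratio between the two cases exceeds $t-\varepsilon$. ∎

## 4. A LOGARITHMIC LOWER BOUND FOR PRODUCTION

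The next construction relies on the fact that one hole interval may contain another. We create parts at $K$ levels of tolerance. A good labeling lets the same tools earn value at all $K$ levels. Without one, the earnings over all levels are bounded by two geometric series.

Superimposing scales to gain a logarithm is familiar from the unique coverage problem (Demaine et al. 2008). The encoding and the decoding of labels follow Khot et al. (2007). The new step is to let nested tolerances test all prefixes of one encoded label.

Let $\Omega=\{0,1\}^K$, with addition modulo 2, and give $\Omega^R$ the uniform distribution. For $f:\Omega^R\to[0,1]$, let $Tf(g)$ be the mean of $f$ after each of the $R$ coordinates of $g$ is independently redrawn with probability $1/2$. The operator $T$ is self-adjoint for $\langle f,f'\rangle=E[ff']$ and preserves means.

The *influence* $\mathrm{Inf}_i(f)$ is the expected variance of $f$ when only coordinate $i$ varies. It is a convex function of $f$. The orthogonal decomposition $f=\sum_Sf_S$ (see O'Donnell 2014, Chapter 8) gives

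$$\sum_i\mathrm{Inf}_i(Tf)=\sum_S|S|\,4^{-|S|}\|f_S\|^2\le1.\tag{2}$$

We need one published theorem.

**Lemma 3** (Mossel, O'Donnell and Oleszkiewicz 2010). *For every $K$ and $\eta>0$, there is a $\tau>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has mean $\mu$ and all its influences are at most $\tau$, then $\langle f,Tf\rangle\le\mu^{4/3}+\eta$.*

This is their Theorem 4.4 at correlation $1/2$. We have replaced the Gaussian halfspace stability in that theorem by the upper bound $\mu^{4/3}$, which follows from Gaussian hypercontractivity (O'Donnell 2014, Chapter 11).

Take a unique game with $b$ uniformly distributed. Create a block $(b,g)$ for every $b\in B$ and $g\in\Omega^R$, and let $u$ be the number of blocks. Each block has $2^K$ tools, indexed by $\Omega$ in lexicographic order.

For each binary word $s$ of length $k$, where $1\le k\le K$, the hole $H(b,g,s)$ consists of the tools of block $(b,g)$ whose indices begin with $s$. It is a run of at most $2^{K-1}$ tools. There are fewer than $M=2^{K+1}$ such words.

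For $c\in\Omega$, let $g+c$ be the result of adding $c$ to every coordinate of $g$. Let $s+c$ be the result of adding the first $|s|$ bits of $c$ to $s$. Write $(g\pi)_j=g_{\pi(j)}$. Consider the following experiment.

1. Draw $a$. Then draw $(a,b,\pi)$ and $(a,b',\pi')$ independently, conditional on $a$.
2. Draw $g\in\Omega^R$ uniformly. Form $g'$ by independently keeping each coordinate with probability $1/8$ and redrawing it otherwise.
3. Draw $c,c'\in\Omega$ independently and uniformly.

For each outcome and each word $s$, create the part

$$\{H(b,\;g\pi+c,\;s+c),\ \ H(b',\;g'\pi'+c',\;s+c')\},$$

whose value is the probability of the outcome. For fixed $K$ and $R$, this takes polynomial time.

**Lemma 4.** *If the game has value at least $1/3$, then $V(u)\ge K/72$.*

**Proof.** Take an optimal labeling $\lambda$. In each block $(b,g)$, select the tool with index $g_{\lambda(b)}$. By Jensen's inequality, both triples in step 1 are satisfied with probability at least $1/9$. Independently, coordinate $\lambda(a)$ is kept in step 2 with probability $1/8$.

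When both events occur, the tools selected in the two blocks of the outcome are $z+c$ and $z+c'$, where $z=g_{\lambda(a)}$. The part indexed by $s$ is then made for each of the $K$ nonempty prefixes $s$ of $z$. ∎

**Lemma 5.** *There is a $\gamma>0$, depending only on $K$, such that if the game has value at most $\gamma$, then every rack satisfies $v(X)\le7|X|/u+1$.*

**Proof.** Take $\tau$ from Lemma 3 with $\eta=1/(2M)$, and put $\gamma=\tau^2/(8M^2)$. Fix a rack $X$, and define

$$f_{b,s}(g)=\Pr_c[X\text{ covers }H(b,g+c,s+c)],\qquad F_{a,s}(g)=E[f_{b,s}(g\pi)\mid a].$$

Given $a$, $g$ and $g'$, the two holes of the part indexed by $s$ are independent. Step 2 corresponds to the operator $T^3$. Therefore

$$v(X)=E_a\sum_s\langle F_{a,s},T^3F_{a,s}\rangle=E_a\sum_s\langle TF_{a,s},T(TF_{a,s})\rangle.\tag{3}$$

We first bound the means. Let $\nu_b$ be the average number of tools of $X$ in the blocks of $b$, and put $\nu_a=E[\nu_b\mid a]$. Since $b$ is uniform, $E_a\nu_a=|X|/u$.

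For uniform $g$ and $c$, the vector $g+c$ and the word $s+c$ are uniform and independent. A tool covers exactly one hole of each word length. Hence $E f_{b,s}\le\nu_b2^{-|s|}$, and

$$E\,F_{a,s}\le\min\{1,\nu_a2^{-|s|}\}.$$

Call $a$ *exceptional* if $\mathrm{Inf}_i(TF_{a,s})>\tau$ for some $i$ and $s$. For any other $a$, Lemma 3 bounds the sum over $s$ in (3) by

$$\frac12+\sum_{k=1}^K2^k\min\{1,\nu_a2^{-k}\}^{4/3}.$$

The terms with $2^k\le\nu_a$ total at most $2\nu_a$. Each remaining term equals $\nu_a(\nu_a2^{-k})^{1/3}$, so these terms total at most $\nu_a/(1-2^{-1/3})\le5\nu_a$. The bound is thus at most $7\nu_a+1/2$.

For exceptional $a$, the sum in (3) is at most $M$. If $\xi$ is the probability that $a$ is exceptional, we obtain

$$v(X)\le7|X|/u+\tfrac12+M\xi.\tag{4}$$

It remains to bound $\xi$. For each $b$, list the labels $j$ such that $\mathrm{Inf}_j(Tf_{b,s})\ge\tau/2$ for some $s$. By (2), the list has at most $2M/\tau$ members. Give $b$ a uniformly random label from its list, if the list is nonempty. Give each exceptional $a$ a label $i$ such that $\mathrm{Inf}_i(TF_{a,s})>\tau$ for some $s$. Label all other vertices arbitrarily.

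For such $a$, $i$ and $s$, convexity gives

$$E[\mathrm{Inf}_{\pi^{-1}(i)}(Tf_{b,s})\mid a]>\tau.$$

Influences are at most 1. So, conditional on $a$, the label $\pi^{-1}(i)$ is on the list of $b$ with probability at least $\tau/2$. The expected satisfaction probability is therefore at least $\xi\tau^2/(4M)$. This cannot exceed $\gamma$, so $\xi\le1/(2M)$. Substituting in (4) completes the proof. ∎

**Theorem 4.** *For every sufficiently large fixed $w$, it is NP-hard to approximate $V(u)$ or $\bar V(u)$ within $(\log w)/576$, even when $t=2$.*

**Proof.** Take $K=\lfloor\log w\rfloor+1$, so that $2^{K-1}\le w$ and $K>\log w$. Apply G2 with the $\gamma$ of Lemma 5. In one case, $\bar V(u)\ge V(u)\ge K/72$. In the other, $V(u)\le\bar V(u)\le8$. ∎

Thus, unless P = NP, the best factor for $\bar V$ is $\Theta(\log w)$ for every $t\ge2$.

**Observation 2.** A larger rack does not remove the difficulty. Let $\alpha,\beta\ge1$ satisfy $\alpha\beta\le(\log w)/576$. It is NP-hard to find at most $\alpha u$ tools that produce value at least $V(u)/\beta$. Indeed, such a rack would distinguish the two cases, because $K/(72\beta)>8\alpha\ge7\alpha+1$.

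## 5. UNRESTRICTED TOLERANCES

Since $w\le n$, Theorem 2 always gives a factor $O(\log n)$. Theorem 4 holds $w$ fixed, so it does not show how the factor must grow with $n$. We now give a different construction that nearly matches $\log n$.

We need a game in which even a small set of vertices cannot be labeled well. A *partial labeling* satisfies a triple only if it labels both endpoints, and labels them consistently. The following lemma comes from the analysis of expanding games by Dinur and Steurer (2014). We include a proof of the form that we use.

**Lemma 6.** *From a 3-CNF formula with $N\ge2$ clauses and an integer $K\ge2$, one can construct in time $N^{O(\log K)}$ a game with $|A|=|B|$ and uniform marginals that has the following properties. If the formula is satisfiable, the value is 1. Otherwise, every partial labeling of a fraction $\mu$ of $A\cup B$ has satisfaction probability at most $\mu/K$.*

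**Proof.** Start with the game of G1, with vertices copied so that the marginals are uniform and $|B|=2|A|$. Double the size of $A$ by adding new vertices. The modified game uses an old triple with probability $1/2$. Otherwise, it uses a uniform new vertex, an independent uniform $b$, and the constant map $\pi\equiv1$.

The final game consists of $q$ independent copies of the modified game, with $q$-tuples as vertices and labels. A satisfiable formula gives value 1.

Suppose that the formula is unsatisfiable. For a nonnegative function $f$ on $B\times\Sigma$, define

$$(Sf)(b)=\sum_jf(b,j),\qquad (Gf)(a,i)=E\Big[\sum_{j:\pi(j)=i}f(b,j)\,\Big|\,a\Big],$$

where $G$ refers to the starting game. Define $G'$ in the same way for the modified game. Inner products and Euclidean norms average over vertices and sum over labels. Nonnegativity and Jensen's inequality give $\|Gf\|\le\|Sf\|$.

Normalize $\phi=Sf$ so that $\|\phi\|=1$, and let $m=E\phi$. Write $f(b,j)=\phi(b)P(b,j)$, where each $P(b,\cdot)$ is a probability distribution. Labeling $B$ according to $P$ and labeling $A$ optimally shows that

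$$\|GP\|^2\le E_a\max_i(GP)(a,i)\le1-\delta.$$

Since $f\le mP+|\phi-m|P$ pointwise,

$$\|Gf\|\le\sqrt{1-\delta}+\sqrt{1-m^2}.$$

Also $\|G'f\|^2=\frac12\|Gf\|^2+\frac12m^2$. If $m^2\le1-\delta^2/16$, this is at most $1-\delta^2/32$. Otherwise $\|Gf\|\le1-\delta/4$, and the same bound follows. Thus, for all $f\ge0$,

$$\|G'f\|\le\rho\|Sf\|,\qquad\text{where }\rho=\sqrt{1-\delta^2/32}<1.$$

Both operators preserve nonnegativity. In the $q$-fold game, we may therefore replace $G'$ by $S$ one coordinate at a time, applying this inequality with the other coordinates fixed. The result is $\|G'^{\otimes q}f\|\le\rho^q\|S^{\otimes q}f\|$.

Let $f_A$ and $f_B$ be the indicator functions of a partial labeling, and suppose that it labels fractions $\mu_A$ and $\mu_B$ of the two sides. Its satisfaction probability is

$$\langle f_A,G'^{\otimes q}f_B\rangle\le\rho^q\sqrt{\mu_A\mu_B}\le\rho^q\mu.$$

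Choose $q=O(\log K)$ so that $\rho^q\le1/K$. ∎

From now on, $A$, $B$ and $\Sigma$ refer to the game of Lemma 6. Put $Y=A\cup B$. Create one block for each vector in $Y^K$, and set $u=|Y|^K$. Index the tools of a block by $\Sigma^K$ in lexicographic order. A word of length $k$, for $0\le k\le K$, names the *level-$k$ hole* formed by the tools of the block that have this prefix.

For each $k=1,\dots,K$, draw all block coordinates except the $k$th independently and uniformly from $Y$, and draw a triple $(a,b,\pi)$. Inserting $a$ or $b$ as coordinate $k$ gives two blocks. For each $s\in\Sigma^{k-1}$ and $j\in\Sigma$, create a part with the hole $(s,\pi(j))$ in the first block and the hole $(s,j)$ in the second. Its value is the probability of the outcome.

**Lemma 7.** *If the formula is satisfiable, some rack of $u$ tools has value at least $K$. Otherwise, every rack satisfies $v(X)\le3|X|/u$.*

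**Proof.** Given a labeling that satisfies every triple, select the tool $(\lambda(y_1),\dots,\lambda(y_K))$ in block $(y_1,\dots,y_K)$. At level $k$, the two selected tools of an outcome share their first $k-1$ letters, and their $k$th letters satisfy the triple. Each level therefore contributes value 1.

Now let the formula be unsatisfiable, and fix $X$. Let $\nu_k$ be the average number of covered level-$k$ holes per block. Then

$$0\le\nu_0\le\nu_1\le\dots\le\nu_K=|X|/u.$$

Fix $k$, the other block coordinates, and $s\in\Sigma^{k-1}$. For $y\in Y$, let $\Lambda_y$ be the set of letters $j$ such that hole $(s,j)$ is covered in the block whose $k$th coordinate is $y$. This set is nonempty exactly when hole $s$ of that block is covered. Put $e_y=\max\{|\Lambda_y|-1,0\}$.

Define a partial labeling by giving $y$ the least member of $\Lambda_y$, when there is one. For a triple $(a,b,\pi)$, the number of parts made is

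$$|\{j\in\Lambda_b:\pi(j)\in\Lambda_a\}|\le e_a+e_b+\mathbf 1[\text{the triple is satisfied}].\tag{5}$$

To check (5), note that the left side vanishes if either set is empty. Suppose that both are nonempty. If $|\Lambda_a|\ge2$, the left side is at most $|\Lambda_b|\le e_b+e_a$. If $|\Lambda_a|=1$, the least member of $\Lambda_b$ is counted by the indicator, and the other members are counted by $e_b$.

Average (5) over triples. The first two terms contribute $2E_ye_y$, with $y$ uniform on $Y$. By Lemma 6, the last term contributes at most $\Pr_y[\Lambda_y\ne\emptyset]/K$. Now sum over $s$ and average over the other coordinates. The value made at level $k$ is at most

$$2(\nu_k-\nu_{k-1})+\nu_{k-1}/K.$$

Summing over $k$ gives $v(X)\le2\nu_K+\nu_K=3|X|/u$. ∎

The Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane 2001).

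**Theorem 5.** *Assume the Exponential Time Hypothesis. There is a constant $c_0>0$ such that no polynomial-time algorithm approximates $\bar V(u)$ within $c_0\log n/(\log\log n)^2$ for all large $n$, even when $t=2$. The same holds for the best value per tool, $\bar V(1)$.*

**Proof.** Lemma 7 gives a gap of $K/3$ for both quantities. Take $K=\lceil\sqrt N\rceil$. The instance can be written down in time

$$N^{O(K\log K)}=2^{O(K\log^2K)}=2^{o(N)}.$$

Its number of tools satisfies $K\le\log n\le CK\log^2K$ for an absolute constant $C$. Hence $K\ge\log n/(C(\log\log n)^2)$. For $c_0<1/(3C)$, the stated approximation would decide satisfiability in time $2^{o(N)}$. ∎

**Observation 3.** For constant $K$, this reduction takes polynomial time. The PCP theorem alone therefore shows that $V(u)$ and the best value per tool are NP-hard to approximate within any constant when $t=2$ and $w$ is unrestricted.

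## 6. CONCLUSION

Two simple methods set the worst-case limits for extending tool selection from holes to parts. For out-sourcing, charging each part to all its holes and running the 1990 dynamic program gives the best possible factor, assuming the Unique Games Conjecture. For the production envelope, standardizing every hole in advance is optimal up to a constant factor for fixed $w$, unless P = NP. These are worst-case statements, and they are consistent with the small gaps observed on industrial data.

Three questions remain. The constants in Theorems 2 and 4 are far apart, and Theorem 5 leaves a gap of $(\log\log n)^2$. The upper bound for production concerns the envelope, and a matching bound for $V(u)$ itself would have to handle the densest $k$-subgraph problem. Finally, Theorem 3 enforces the rack capacity exactly, and we have not determined how its factor falls when a few extra slots are allowed.
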